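# Error Bounds and KKT Regularity under Structured Designs in Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which families of design matrices make error bounds hold irrespective of the regularizer and of the observation. For a semialgebraic family $B_\theta\in\mathbb R^{m\times n}$ of rank $m<n$, the Luo–Tseng error bound holds for every semialgebraic norm, almost every $\theta$ and every observation if and only if, for almost every $\theta$, the map $(\theta,r)\mapsto B_\theta^\top r$ is a submersion at every $r\ne0$. The same rank condition characterizes uniqueness of the solution and strong regularity of the KKT mapping. Consequently, the least number of random parameters that suffices is the least $N$ admitting a nonsingular bilinear map $\mathbb R^m\times\mathbb R^{n-m}\to\mathbb R^N$.

For arbitrary convex regularizers, the rank condition gives the error bound for almost every observation, provided the fit is not exact. Under an incidence condition, we prove uniqueness and a Hölder error bound for every norm and every observation.

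Toeplitz designs satisfy both conditions. Column rescalings of a fixed matrix satisfy them exactly when all its maximal minors are nonzero. We also prove strong regularity, for all observations, for nuclear-norm multi-task regression and rank-one sensing.

## 1 Introduction

This paper concerns error bounds for the convex composite problem
$$
\min_{v\in\mathbb R^n}\ F(v):=h(Bv)+P(v), \tag{P}
$$
where $B\in\mathbb R^{m\times n}$ is a design matrix with a nontrivial kernel, $h$ is a smooth loss, and $P$ is proper, closed and convex. The main example is $h_y=\frac12\|\cdot-y\|^2$, where $y$ is the observation.

Li and Li [1] showed that primal and dual error bounds for norm-regularized least squares follow from metric subregularity of a reduced KKT mapping. That property is a hypothesis of their result [1, Proposition 4.11], and it has to be verified for each regularizer. It can fail, and their framework leaves out the noninjective nuclear-norm case.

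We ask when the design, rather than the regularizer, supplies the property. Designs often contain random parameters, but far fewer than $mn$ of them. Examples are a random filter, random column weights and random rank-one measurements. Such designs form a null set of matrices, so statements about almost every matrix say nothing about them.

### 1.1 Related work

Luo and Tseng [2] established error bounds under polyhedral constraints and derived linear convergence from them. Tseng [3] treated the group Lasso. Zhou, Zhang and So [4] showed that the bound can fail for $\ell_{1,q}$ norms with $2<q<\infty$, and Zhou and So [5] showed that it can fail for the nuclear norm. Criteria for the stability of a given instance were obtained by Cui, Hoheisel, Nghia and Sun [6], by Smulansky, Hoheisel and Nghia [7], and by Nghia and Pham [8].

A second line of work concerns generic data. Tibshirani [9] proved that Lasso solutions are unique for almost every matrix and all observations. Schneider and Tardivel [10] extended this to polyhedral norms. Alizadeh, Haeberly and Overton [11] proved generic nondegeneracy of semidefinite programs. Bolte, Daniilidis and Lewis [12] and Drusvyatskiy, Ioffe and Lewis [13] proved second-order regularity of semialgebraic problems under generic linear perturbations.

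In convex geometry, Ewald, Larman and Rogers [14] and Zalgaller [15] showed that, for almost every subspace, the supporting translates of that subspace touch a given convex body in single points. Fu, Pokorný and Rataj [16] bounded the size of the set of pairs formed by the direction of a boundary segment and a normal along it. Our Lemma B.1 is an approximate form of their estimate, and its proof uses the cap-covering method of [14].

### 1.2 Main contributions and outline

Our main result, Theorem 3.6, is a necessary and sufficient condition on a family of designs for generic error bounds, generic uniqueness and generic strong regularity. The exceptional set of designs does not depend on the observation, the loss or the regularization parameter. Corollary 3.7 identifies the least possible number of parameters. For families that violate the condition, Theorem 3.2 still restricts the degeneracies that can occur. This restriction settles the nuclear norm under rank-one designs.

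We then remove the semialgebraic assumption on the regularizer. Theorem 3.8 treats almost every observation. Theorem 3.10 treats every observation and every norm, and so extends Zalgaller's theorem quantitatively to thin families of subspaces. Example 3.11 shows that the rank condition alone does not suffice for this.

Section 2 fixes the setting. Section 3 contains the main results, Section 4 applies them, and Section 5 concludes. The longer proofs are in the appendices.

### 1.3 Notation

We write $\mathbb B$ for the closed Euclidean unit ball, $\Pi_W$ for the orthogonal projection onto a subspace $W$, and $\sigma_C$ for the support function of $C$. The letter $c$ denotes positive constants that may change from line to line.

*Definable* means definable in a fixed o-minimal expansion of the real field. This includes semialgebraic objects and, in a suitable structure, those built from exponentials and logarithms. We use the following facts from [19]:

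- Definable families of nonempty sets have definable selections.
- A definable map on an open set is $C^2$ off a closed definable set of smaller dimension.
- A definable set with empty interior has null closure.
- The frontier $\overline Z\setminus Z$ of a nonempty definable set has smaller dimension than $Z$.

## 2 Preliminaries and problem setting

This section introduces the regularity properties, a criterion for them, and the families of designs.

### 2.1 The KKT mapping and error bounds

**Assumption 2.1.** The regularizer $P$ is proper, closed and convex. The function $h$ is a *loss*: it is finite and differentiable, and on every compact convex set it is strongly convex with Lipschitz gradient.

This assumption holds throughout. It covers the least-squares and logistic losses, and any regularization parameter is absorbed into $h$. Put $f_1=h\circ B$. As in [1], the reduced KKT mapping and the proximal residual are
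$$
\mathcal M(v,x):=\begin{pmatrix}\nabla f_1(v)+x\\ v-\partial P^*(x)\end{pmatrix},\qquad
R(v):=\operatorname{prox}_P(v-\nabla f_1(v))-v .
$$
Let $\mathcal V$ be the solution set of (P). The zeros of $\mathcal M$, called KKT points, are the pairs $(v,B^\top r)$ with $v\in\mathcal V$ and $r=-\nabla h(Bv)$. We call $r$ the *fitting residual*.

**Definition 2.2.** Let $\bar z=(\bar v,\bar x)$ be a KKT point.

(i) $\mathcal M$ is *strongly subregular* at $\bar z$ if $\|z-\bar z\|\le c\operatorname{dist}(0,\mathcal M(z))$ near $\bar z$. It is *strongly regular* there if $\mathcal M^{-1}$ has a single-valued Lipschitz localization around $(0,\bar z)$.

(ii) The *error bound of order* $\gamma\in(0,1]$ holds at $\bar v$ if $\operatorname{dist}(v,\mathcal V)\le c\|R(v)\|^\gamma$ near $\bar v$.

(iii) The *Luo–Tseng error bound* holds if for every $\zeta\ge\min F$ there are $c,\epsilon>0$ such that $\operatorname{dist}(v,\mathcal V)\le c\|R(v)\|$ whenever $F(v)\le\zeta$ and $\|R(v)\|\le\epsilon$.

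Strong regularity implies strong subregularity. The latter forces the convex set $\mathcal V$ to be a singleton, so $F$ is level-bounded. It therefore implies the Luo–Tseng bound, by [1, Corollary 3.5 and Proposition 2.9(iii)]. The Luo–Tseng bound implies the bound of order one, by [1, Proposition 2.9(i)].

### 2.2 Flat directions

**Definition 2.3.** A vector $w\ne0$ is a *flat direction* of $P$ at $(v,x)\in\operatorname{gph}\partial P$ if there are $t_j\downarrow0$ and points $(v_j,x_j),(v_j',x_j')\to(v,x)$ in $\operatorname{gph}\partial P$ with
$$
(v_j'-v_j)/t_j\to w,\qquad (x_j'-x_j)/t_j\to0 .
$$
It is *anchored* if one can take $(v_j,x_j)=(v,x)$.

The next lemma is an instance of the standard graphical-derivative criteria; see [17].

**Lemma 2.4.** If $\ker B$ contains no flat direction at a KKT point, then $\mathcal M$ is strongly regular there. If it contains no anchored flat direction, then $\mathcal M$ is strongly subregular there.

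*Proof.* See Appendix A. ∎

If $P$ is a norm, then $\partial P^*(x)=\{0\}$ for all $x$ near $0$. Hence, for norms, $\mathcal M$ is strongly regular at every KKT point with $r=0$.

### 2.3 Families of designs

A *family of designs* is a semialgebraic $C^1$ map $\theta\mapsto B_\theta\in\mathbb R^{m\times n}$ on a nonempty open set $\Theta\subseteq\mathbb R^N$. It has *full rank* if $\operatorname{rank}B_\theta=m<n$ for all $\theta$. Consider the bilinear map
$$
\mathcal T_\theta:\mathbb R^m\times\ker B_\theta\to\mathbb R^N,\qquad
\mathcal T_\theta(r,w):=\big(\langle r,(\partial_iB_\theta)w\rangle\big)_{i=1}^N .
$$
A bilinear map is *nonsingular* if it vanishes only when one of its arguments does.

**Definition 2.5.** A full-rank family satisfies the *rank condition* if $\mathcal T_\theta$ is nonsingular for almost every $\theta$.

Put $\Phi(\theta,r)=B_\theta^\top r$. A vector $w$ is orthogonal to the range of $D\Phi(\theta,r)$ exactly when $B_\theta w=0$ and $\mathcal T_\theta(r,w)=0$. Thus $\mathcal T_\theta$ is nonsingular if and only if $\Phi$ is a submersion at $(\theta,r)$ for all $r\neq0$.

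## 3 KKT regularity and error bounds along a family of designs

We first prove implications in both directions between the rank condition and error bounds for definable regularizers. We then combine them, and finally turn to arbitrary regularizers.

### 3.1 The rank condition implies KKT regularity

The following lemma says that a moving subgradient stays orthogonal to its flat directions.

**Lemma 3.1.** Let $P$ be definable. Let $t\mapsto(v(t),x(t),w(t))$ be a definable curve on an interval, where $w(t)$ is a unit flat direction at $(v(t),x(t))$. Then $\langle w(t),\dot x(t)\rangle=0$ for all but finitely many $t$.

*Proof.* See Appendix B. ∎

**Theorem 3.2.** Let $P$ be definable, let $B_\theta$ be any family of designs, and let $b_\theta\in\mathbb R^n$ be semialgebraic and $C^1$. For all $\theta$ outside a closed null set the following holds. If $x=B_\theta^\top r+b_\theta\in\partial P(v)$ and $w\in\ker B_\theta$ is a flat direction at $(v,x)$, then
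$$
\langle r,(\partial_iB_\theta)w\rangle+\langle\partial_ib_\theta,w\rangle=0,\qquad i=1,\dots,N. \tag{3.1}
$$

*Proof.* The set of $\theta$ at which the assertion fails is definable, so it suffices to show that it has empty interior. Suppose it does not. Then on some open set we can select witnesses $v(\theta),r(\theta),w(\theta)$ that are definable and $C^1$, with $\|w\|=1$.

Put $x(\theta)=B_\theta^\top r(\theta)+b_\theta$. Lemma 3.1, applied along coordinate lines, and continuity give $\langle w,\partial_ix\rangle=0$ throughout this open set. Now
$$
\partial_ix=(\partial_iB_\theta)^\top r+\partial_ib_\theta+B_\theta^\top\partial_ir ,
$$
and the last term is orthogonal to $w$. So the witnesses satisfy (3.1), a contradiction. ∎

For $b_\theta=0$, condition (3.1) reads $\mathcal T_\theta(r,w)=0$, which the rank condition excludes when $r\ne0$. Applied to a conjugate function, the theorem also shows that a full-row-rank assumption on the composite matrix, such as the one used in [1], can be moved to the family.

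**Corollary 3.3.** Let $f_2$ be definable, proper, closed and convex, and let $(A_\theta,b_\theta)$ be semialgebraic and $C^1$. For almost every $\theta$ and every loss $h$, the reduced KKT mapping
$$
(u,p)\mapsto\big(\nabla h(u)+A_\theta^\top p,\ A_\theta u+b_\theta-\partial f_2^*(p)\big)
$$
of $\min_u h(u)+f_2(A_\theta u+b_\theta)$ is strongly regular at each zero $(u,p)$ at which the Jacobian of $(\theta,u)\mapsto A_\theta u+b_\theta$ has full row rank.

*Proof.* See Appendix B. ∎

### 3.2 Error bounds imply the rank condition

For the converse we need a single norm that is degenerate for a whole open set of designs. The next lemma constructs a norm whose dual norm is singular along a prescribed manifold.

**Lemma 3.4.** Let $e\in\mathbb R^n$ be a unit vector, $U\subset e^\perp$ a closed ball, $\psi$ a $C^2$ submersion from a neighborhood of $U$ in $e^\perp$ to $\mathbb R^j$, and $\beta\in[0,1)$. There is a norm $P$ with the following property. Suppose that a matrix $B$, a point $u\in\operatorname{int}U$ and a vector $w\neq0$ satisfy
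$$
\psi(u)=0,\quad e+u\in\operatorname{rge}B^\top,\quad Bw=0,\quad \Pi_{e^\perp}w\in\operatorname{rge}D\psi(u)^\top . \tag{3.2}
$$
Then there is an observation $y$ such that, for the loss $h_y$:

(i) if $\beta>0$, the solution is unique and every error bound of order $\gamma>\beta$ fails;

(ii) if $\beta=0$, the solution is not unique.

The norm is semialgebraic when $\psi$ is semialgebraic and $\beta$ is rational.

*Proof.* See Appendix B. ∎

**Proposition 3.5.** If a full-rank family violates the rank condition, then there are $e$, $U$ and a semialgebraic $\psi$ such that (3.2) is solvable with $B=B_\theta$ for all $\theta$ in a nonempty open set.

*Proof.* The set of $\theta$ at which $\mathcal T_\theta$ is singular is semialgebraic and not null, so it has interior. On an open subset, select nonzero semialgebraic $C^2$ maps $r(\theta)$ and $w(\theta)\in\ker B_\theta$ with $\mathcal T_\theta(r,w)=0$. After shrinking this subset, $x=B_\theta^\top r\ne0$ is $C^2$ and $x/\|x\|$ has constant rank. Moreover, $\langle w,x\rangle=0$ and $\langle w,\partial_ix\rangle=0$ for all $i$.

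Fix $\theta_0$ in this set and let $e=x(\theta_0)/\|x(\theta_0)\|$. Near $\theta_0$ write $x/\langle e,x\rangle=e+u(\theta)$. By the constant rank theorem, $u$ maps a neighborhood of $\theta_0$ submersively onto a semialgebraic $C^2$ submanifold of $e^\perp$ through $0$.

The vector $\Pi_{e^\perp}w(\theta)$ is normal to this manifold at $u(\theta)$. It is nonzero because $w\ne0$ and $w\perp e+u$. Near $0$ the manifold is a graph over its tangent space, so it is the zero set of a semialgebraic $C^2$ submersion $\psi$. Take for $U$ a small ball about $0$. ∎

### 3.3 Equivalence results

**Theorem 3.6.** For a full-rank family of designs, the following are equivalent.

(a) The rank condition holds.

(b) For every definable $P$, almost every $\theta$ and every loss, $\mathcal M$ is strongly regular at every KKT point with $r\neq0$.

(c) For every semialgebraic norm $P$, almost every $\theta$ and every $y$, the Luo–Tseng error bound holds for the loss $h_y$.

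(d) There is $\gamma\in(0,1]$ such that, for every semialgebraic norm $P$, almost every $\theta$ and every $y$, the error bound of order $\gamma$ holds at every solution for the loss $h_y$.

(e) For every semialgebraic norm $P$, almost every $\theta$ and every $y$, the solution for the loss $h_y$ is unique.

*Proof.* Theorem 3.2 with $b_\theta=0$ and Lemma 2.4 give (a)⇒(b). For a norm and the loss $h_y$, solutions exist, and KKT points with $r=0$ are strongly regular. Hence (b) implies (c) and (e). Statement (c) implies (d) with $\gamma=1$.

Suppose that (a) fails. Proposition 3.5 and Lemma 3.4, with a rational $\beta\in(0,\gamma)$, show that (d) fails. With $\beta=0$ they show that (e) fails. ∎

Let $\nu(m,k)$ be the least $N$ for which there is a nonsingular bilinear map $\mathbb R^m\times\mathbb R^k\to\mathbb R^N$.

**Corollary 3.7.** The least number of parameters in a full-rank family of $m\times n$ designs with the properties of Theorem 3.6 is $\nu(m,n-m)$.

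*Proof.* The rank condition gives $N\ge\nu(m,n-m)$. Conversely, let $(r,w)\mapsto(\langle r,T_iw\rangle)_{i=1}^N$ be nonsingular on $\mathbb R^m\times\mathbb R^{n-m}$, and put $B_\theta=[\,I_m\ \ \sum_i\theta_iT_i\,]$. A nonzero vector in $\ker B_\theta$ has a nonzero second block, so $\mathcal T_\theta$ is nonsingular. ∎

These numbers are classical; see [21, Chapter 12]. One has $\max\{m,n-m\}\le\nu(m,n-m)\le n-1$. By the Hopf–Stiefel theorem, the upper bound is attained when $\binom{n-2}{m-1}$ is odd. By the Bott–Milnor–Kervaire theorem, $m$ parameters suffice for $n=2m$ exactly when $m\in\{1,2,4,8\}$.

### 3.4 Arbitrary convex regularizers

Without definability, the rank condition still handles almost every observation.

**Theorem 3.8.** Suppose that the rank condition holds, and let $P$ be any proper closed convex function. For almost every $(\theta,y)$, the mapping $\mathcal M$ for the loss $h_y$ is strongly subregular at every KKT point with $r\ne0$.

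*Proof.* See Appendix B. ∎

To handle every observation we use a different property of the family. It limits the number of designs that share a given row-space vector and a given kernel vector.

**Assumption 3.9 (Incidence condition).** The family has full rank, and there is a finite collection $\mathcal W$ of subspaces of $\mathbb R^n$ with the following property. For all unit vectors $x,w$ for which
$$
\Theta(x,w):=\{\theta\in\Theta:\ x\in\operatorname{rge}B_\theta^\top,\ B_\theta w=0\}
$$
is nonempty, some $W\in\mathcal W$ contains $x$ and $w$ and satisfies $\dim\Theta(x,w)\le N-\dim W+1$.

In the simplest case $\mathcal W=\{\mathbb R^n\}$, and every $\Theta(x,w)$ must have codimension at least $n-1$.

**Theorem 3.10.** Suppose that Assumption 3.9 holds, and let $\Theta_0\subset\Theta$ be compact and semialgebraic. There is $\gamma>0$, depending only on the family and on $\Theta_0$, with the following property. For every norm $P$, almost every $\theta\in\Theta_0$ and every loss for which (P) is solvable, the solution is unique and the error bound of order $\gamma$ holds at it.

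*Proof.* See Appendix B. ∎

The rank condition cannot replace Assumption 3.9 here, and definability cannot be dropped from Theorem 3.6(b).

**Example 3.11.** Let $\mathbb H$ be the quaternions, and define $B_\theta^\top r=(r,\theta r)\in\mathbb H^2=\mathbb R^8$ for $\theta,r\in\mathbb H$. The rank condition holds. By Whitney [22], there is a $C^2$ function $\omega$ on $\operatorname{Im}\mathbb H=\mathbb R^3$ that maps a compact set $\Sigma$ of critical points onto a nondegenerate interval $J$.

Let $e=(1,0)$, and on $e^\perp=\operatorname{Im}\mathbb H\times\mathbb H$ define the submersion
$$
\psi(\xi,q)=\operatorname{Re}\big(q(1+\xi)^{-1}\big)-\omega(\xi).
$$
Let $\Theta_0$ be a closed ball on which $\operatorname{Re}\theta\in J$. For $\theta\in\Theta_0$, choose $\xi\in\Sigma$ with $\omega(\xi)=\operatorname{Re}\theta$, and put $u=(\xi,\theta(1+\xi))$. All these points lie in the interior of one ball $U$.

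On the affine space $\{u'\in e^\perp:e+u'\in\operatorname{rge}B_\theta^\top\}$ we have $\psi=\operatorname{Re}\theta-\omega$. This function vanishes at $u$ together with its derivative. Hence $w=\nabla\psi(u)-\langle\nabla\psi(u),u\rangle e$ lies in $\ker B_\theta$, and (3.2) holds. By Lemma 3.4, for each $\gamma>0$ there is a norm such that, for every $\theta\in\Theta_0$, the error bound of order $\gamma$ fails for some $y$.

## 4 Applications

We first treat families to which Section 3 applies for all regularizers. We then treat families that violate the rank condition but still give regularity for particular regularizers.

### 4.1 Convolutions and rescaled designs

**Proposition 4.1.** Let $m<n$.

(i) The $m\times n$ Toeplitz matrices of rank $m$ satisfy the rank condition and the incidence condition.

(ii) The matrices formed by the first $m$ rows of an invertible $n\times n$ circulant satisfy the rank condition.

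*Proof.* See Appendix C. ∎

**Proposition 4.2.** Let $B_0$ have rank $m<n$, and let $B_\theta=B_0\operatorname{diag}(\theta)$ for $\theta\in(0,\infty)^n$. The following are equivalent.

(i) All $m\times m$ minors of $B_0$ are nonzero.

(ii) The rank condition holds.

(iii) For every norm, almost every $\theta$ and every $y$, the solution for the loss $h_y$ is unique.

These statements imply the incidence condition.

*Proof.* See Appendix C. ∎

Rescaling the columns is the same as reweighting the coordinates inside the regularizer. So for a fixed design satisfying (i) and any definable norm, an arbitrarily small random reweighting almost surely gives the Luo–Tseng bound for all observations and all regularization parameters. This applies, for instance, to the nuclear norm and to $\ell_{1,q}$ with $q>2$.

### 4.2 Rank-one measurements, group weights and sampling

**Proposition 4.3.** In each of the following models, for almost every $\theta$ and every loss, $\mathcal M$ is strongly regular at every KKT point. No condition on $m$ is needed.

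(i) $P(V)=\|V\|_*$ on $\mathbb R^{p\times q}$, and $B_\theta V=(\theta_i^\top Va_i)_{i=1}^m$, where $\theta_i\in\mathbb R^p$ and the vectors $a_i\in\mathbb R^q$ are arbitrary and fixed.

(ii) $P(V)=\operatorname{tr}V+\delta_{\{V\succeq0\}}(V)$ on symmetric matrices, and $B_\theta V=(\theta_i^\top V\theta_i)_{i=1}^m$.

(iii) $P(v)=\sum_J\|v_J\|$ for a partition into groups $J$, and $B_\theta v=\sum_J\theta_JB_Jv_J$, where $\theta_J>0$ and the blocks $B_J$ are arbitrary and fixed.

*Proof.* See Appendix C. ∎

**Remark 4.4 (Relation with existing results).** When the $a_i$ are coordinate vectors, model (i) is trace-norm multi-task regression with feature vectors $\theta_i$. Model (ii) is the real PhaseLift problem. The nuclear-norm error bound in [5] assumes a strict complementarity condition, and the criterion in [6] is a test at a given solution. Proposition 4.3 holds for all observations at once, including those at which strict complementarity fails.

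**Example 4.5 (Polynomial regression).** Let $B_\theta$ evaluate polynomials of degree less than $n$ at $m<n$ distinct nodes $\theta_i$. The equations $B_\theta w=0$ and $\mathcal T_\theta(r,w)=0$ say that $w$ vanishes at every node, and vanishes twice at each node with $r_i\ne0$. So the rank condition holds exactly when $m=n-1$. For any $m$, any definable $P$ and almost all nodes, Theorem 3.2 and Lemma 2.4 give strong regularity at every KKT point where at least $n-m$ entries of $r$ are nonzero.

## 5 Conclusion

A rank condition on the family of designs decides whether uniqueness, the Luo–Tseng bound and KKT strong regularity hold generically for all semialgebraic norms and all observations. It can be checked by linear algebra, it holds for convolutions and for rescalings of matrices with nonzero maximal minors, and it determines the number of random parameters required.

For arbitrary norms we obtained a Hölder error bound under an incidence condition. That condition is only shown to be sufficient, and the exponent is not explicit. We have not estimated the size of the error-bound constants.

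## Appendix A Proofs in Section 2

**Proof of Lemma 2.4.** Suppose that $\ker B$ contains no flat direction at the KKT point $\bar z$. We claim that
$$
\|z'-z\|\le c\|g'-g\| \tag{A.1}
$$
for all $z,z'$ near $\bar z$ and all $g\in\mathcal M(z)$, $g'\in\mathcal M(z')$ near $0$.

Otherwise there are sequences $z_j,z_j'\to\bar z$ and $g_j,g_j'\to0$ with $\|g_j'-g_j\|=o(t_j)$, where $t_j=\|z_j'-z_j\|>0$. Write $z=(v,x)$ and $g=(g^1,g^2)$, and let $\Delta$ denote the difference of primed and unprimed quantities. Then $(v-g^2,x)\in\operatorname{gph}\partial P$ and $\Delta x=\Delta g^1-B^\top\Delta\nabla h(Bv)$. Monotonicity of $\partial P$ gives
$$
0\le\langle\Delta v-\Delta g^2,\Delta x\rangle=-\langle B\Delta v,\Delta\nabla h(Bv)\rangle+o(t_j^2).
$$
By Assumption 2.1, $B\Delta v=o(t_j)$, and hence $\Delta x=o(t_j)$. A cluster point of $\Delta v/t_j$ is therefore a unit flat direction in $\ker B$. This contradiction proves (A.1). The same argument with $z_j=\bar z$ and $g_j=0$ proves the assertion on strong subregularity.

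It remains to show that $\mathcal M^{-1}$ has nonempty values near $0$. After a change of sign in its second component, $\mathcal M$ is the sum of a convex subdifferential and a skew linear map, so it is maximal monotone. By (A.1), its convex zero set is $\{\bar z\}$. A maximal monotone map with a nonempty bounded value at a point is nonempty-valued and locally bounded near that point [18, Chapter 12]. Since the graph is closed, the values of $\mathcal M^{-1}(g)$ tend to $\bar z$ as $g\to0$. Together with (A.1), this is strong regularity. ∎

## Appendix B Proofs in Section 3

**Proof of Lemma 3.1.** Let $J$ be the interval, which we may take to be open. We first recall a standard fact, with its proof. Let $\varphi:(0,1)\times J\to\mathbb R$ and $\varphi_0:J\to\mathbb R$ be definable, with $|\varphi(s,t)-\varphi_0(t)|\le s$. Then, for all but finitely many $t_0$, the function $\varphi$ is $C^1$ on a half-neighborhood of $(0,t_0)$, and
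$$
\partial_t\varphi(s,t)\to\dot\varphi_0(t_0)\quad\text{as }(s,t)\to(0,t_0). \tag{B.1}
$$

Indeed, $\varphi$ is $C^1$ off a set of dimension at most one. The frontier of that set is finite, which gives the first assertion. The frontier of the graph of $\arctan\partial_t\varphi$ has dimension at most one, so its fiber over $(0,t_0)$ is finite for all but finitely many $t_0$. This fiber is the cluster set of $\arctan\partial_t\varphi$ at $(0,t_0)$. It is connected, being a decreasing intersection of compact connected sets, so it is a point. Thus $\partial_t\varphi$ has a limit in $[-\infty,\infty]$. By the mean value theorem, the difference quotients of $\varphi_0$ at $t_0$ have the same limit. Since $\varphi_0$ is differentiable off a finite set, (B.1) follows.

Now select, definably in $(s,t)$, points $(a,p)$ and $(a',p')$ of $\operatorname{gph}\partial P$ within distance $s$ of $(v(t),x(t))$ such that
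$$
\delta:=\|a'-a\|>0,\qquad\|a'-a-\delta w(t)\|\le s\delta,\qquad\|p'-p\|\le s\delta .
$$
Fix $t_0$ at which (B.1) holds for all components of $(a,p)$. Fix $\lambda\in\mathbb R$, and put $\delta=\delta(s,t_0)\le2s$. Monotonicity gives
$$
\big\langle a(s,t_0+\lambda\delta)-a'(s,t_0),\ p(s,t_0+\lambda\delta)-p'(s,t_0)\big\rangle\ge0 .
$$
Divide by $\delta^2$ and let $s\downarrow0$. By (B.1),
$$
\langle\lambda\dot v(t_0)-w(t_0),\ \lambda\dot x(t_0)\rangle\ge0 .
$$
This holds for all real $\lambda$, so $\langle w(t_0),\dot x(t_0)\rangle=0$. ∎

**Proof of Corollary 3.3.** This mapping is also maximal monotone up to the sign of its second component, so it suffices to prove (A.1) for it. Suppose that (A.1) fails, and use the notation of Appendix A. Then $(p,A_\theta u+b_\theta-g^2)\in\operatorname{gph}\partial f_2^*$ and $A_\theta^\top\Delta p=-\Delta\nabla h(u)+o(t_j)$.

Monotonicity gives $\langle\Delta u,\Delta\nabla h(u)\rangle\le o(t_j^2)$. Hence $\Delta u=o(t_j)$ and $A_\theta^\top\Delta p=o(t_j)$. So $f_2^*$ has a flat direction $w\in\ker A_\theta^\top$ at $(p,A_\theta u+b_\theta)$. Apply Theorem 3.2 with $P=f_2^*$, $B_\theta=A_\theta^\top$ and $r=u$. It shows that $w$ is orthogonal to the range of the Jacobian, a contradiction. ∎

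**Proof of Lemma 3.4.** On $U$, the function $\|\psi\|^{1+\beta}/(1+\beta)$ is a supremum of functions $\langle a,\psi\rangle-\text{const}$ with $a$ in a bounded set. Their Hessians are uniformly bounded. So, for large $\Lambda$ and every $\tau>0$,
$$
G(u):=1+\tau\Big(\Lambda\|u\|^2+\frac{\|\psi(u)\|^{1+\beta}}{1+\beta}\Big)
$$
is convex on $U$.

(i) Let $\beta>0$. Then $G$ is $C^1$. Define
$$
v(u):=\nabla G(u)+\big(G(u)-\langle\nabla G(u),u\rangle\big)e,\qquad x(u):=\frac{e+u}{G(u)} .
$$
For small $\tau$ and all $u,u'\in U$,
$$
0<\langle v(u'),e+u\rangle=G(u')+\langle\nabla G(u'),u-u'\rangle\le G(u),
$$
with equality on the right when $u'=u$. Choose $\rho>0$ with $\rho\|e+u\|<1$ on $U$. Let $P$ be the norm with unit ball
$$
C=\operatorname{conv}\big(v(U)\cup-v(U)\cup\rho\mathbb B\big).
$$
It is semialgebraic under the stated conditions. Its dual norm satisfies $\sigma_C(e+u)=G(u)$ on $U$. Hence $\sigma_C$ is differentiable at $x(u)$ for $u\in\operatorname{int}U$, and $\partial P^*(x(u))=\mathbb R_+v(u)$.

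Let (3.2) hold, and put $\bar v=v(u)$ and $\bar x=x(u)$. Write $\bar x=B^\top r$ and set $y=B\bar v+r$. Then $(\bar v,\bar x)$ is a KKT point. By strict convexity of $h_y$, every solution $v$ has $Bv=B\bar v$. It therefore lies on $\mathbb R_+\bar v$ and satisfies $\langle\bar x,v\rangle=\langle\bar x,\bar v\rangle=1$. So $\bar v$ is the only solution.

Rescale $w$ so that $\Pi_{e^\perp}w=D\psi(u)^\top a$ with $\|a\|=1$. Since $w\perp e+u$,
$$
w=D\psi(u)^\top a-\langle D\psi(u)^\top a,u\rangle e. \tag{B.2}
$$
Choose $\eta$ with $D\psi(u)\eta=a$, and put $u_s=u+s\eta$ for small $s>0$. Then $\psi(u_s)=sa+O(s^2)$, so
$$
\nabla G(u_s)=\nabla G(u)+\tau s^\beta D\psi(u)^\top a+O(s).
$$
By (B.2), $v(u_s)=\bar v+\tau s^\beta w+O(s)$. Also $x(u_s)=\bar x+O(s)$. Since $v(u_s)=\operatorname{prox}_P(v(u_s)+x(u_s))$ and $Bw=0$,
$$
\|R(v(u_s))\|\le\|x(u_s)-\bar x+B^\top B(v(u_s)-\bar v)\|=O(s).
$$
The distance from $v(u_s)$ to the solution is of order $s^\beta$, which proves (i).

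(ii) Let $\beta=0$. In the definition of $v(u)$, replace $\nabla G(u)$ by all the subgradients $\tau(2\Lambda u+D\psi(u)^\top a)$ with $a\in\partial\|\cdot\|(\psi(u))$. The set $v(U)$ is still compact, and the same construction gives a norm with $v(u)\subseteq\partial P^*(x(u))$. Under (3.2), formula (B.2) shows that $v(u)$ contains a segment parallel to $w$. Take $\bar v$ on this segment and define $y$ as above. Every point of the segment is a solution. ∎

**Proof of Theorem 3.8.** Remove a closed null set from $\Theta$, so that $\Phi$ is a submersion on $\Theta\times(\mathbb R^m\setminus\{0\})$. Cover this set by countably many $C^1$ charts $(\theta,r)=\Psi(x,\sigma)$, where $\sigma\in\mathbb R^{N+m-n}$ and $\Phi(\Psi(x,\sigma))=x$.

Parametrize $\operatorname{gph}\partial P$ by $v(\xi)=\operatorname{prox}_P(\xi)$ and $x(\xi)=\xi-v(\xi)$. For each chart define
$$
S(\xi,\sigma):=(\theta,\ B_\theta v(\xi)+r),\qquad\text{where }(\theta,r)=\Psi(x(\xi),\sigma).
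$$
This is a locally Lipschitz map from an open subset of $\mathbb R^{N+m}$ to $\mathbb R^{N+m}$. Consider the points $(\xi,\sigma)$ at which $v$ is not differentiable or $DS$ is singular. By Rademacher's theorem and the area formula, their image under $S$ is null.

Let $(\theta,y)$ avoid all these images, and take a KKT point with $r\ne0$. It has the form $(v(\xi),x(\xi))$, with $S(\xi,\sigma)=(\theta,y)$ in some chart. An anchored flat direction $w\in\ker B_\theta$ would satisfy $Dv(\xi)w=w$ and $Dx(\xi)w=0$. Then $DS(\xi,\sigma)(w,0)=(0,B_\theta w)=0$, which is excluded. Lemma 2.4 completes the proof. ∎

The proof of Theorem 3.10 needs two lemmas. Let $C$ be compact and convex, with $0\in C\subseteq\mathbb B$. For a unit vector $x$, define the cap
$$
C(x,\epsilon):=\{u\in C:\langle x,u\rangle\ge\sigma_C(x)-\epsilon\}.
$$
Let $\mathcal N_C(\epsilon,L)$ be the set of pairs $(x,w)$ of orthogonal unit vectors such that
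$$
\|u'-u-Lw\|\le\sqrt\epsilon\quad\text{for some }u,u'\in C(x,\epsilon).
$$

**Lemma B.1.** Let $C\subset\mathbb R^d$ with $d\ge2$, and let $\epsilon,L\in(0,1]$. Then $\mathcal N_C(\epsilon,L)$ is covered by at most $cL^{-d-1}\epsilon^{-(d-2)/2}$ balls of radius $\sqrt\epsilon$, where $c$ depends only on $d$.

*Proof.* Put $D=C+\mathbb B$, $\Gamma_x=D(x,2\epsilon)$ and $Q_x=\Gamma_x-\Gamma_x$. Consider the cylinder
$$
Z_x=\{sx+\xi:\ |s|\le\epsilon,\ \xi\perp x,\ \|\xi\|\le\sqrt\epsilon\}.
$$
For $s\ge0$ we have $sx+\xi=(1-\epsilon+s)x-((1-\epsilon)x-\xi)$, a difference of two points of $\mathbb B(x,\epsilon)$. Since $\Gamma_x\supseteq C(x,\epsilon)+\mathbb B(x,\epsilon)$, it follows that
$$
C(x,\epsilon)-C(x,\epsilon)+Z_x\subseteq Q_x .
$$
In particular, $Z_x\subseteq Q_x$, and $Lw\in Q_x$ for every $(x,w)\in\mathcal N_C(\epsilon,L)$.

Let $o_x$ be the centroid of $\Gamma_x$. The inclusion $o_x-\Gamma_x\subseteq d(\Gamma_x-o_x)$ gives $o_x+Q_x/(d+1)\subseteq\Gamma_x$. Put $K_x=o_x+Q_x/(2d+2)$. The volumes of these sets are bounded below, so there is a finite maximal family of pairwise disjoint sets $K_{x_i}$. Because $\mathbb B\subseteq D\subseteq2\mathbb B$, for $\epsilon<1/2$ they lie in $D\setminus\operatorname{int}((1-2\epsilon)D)$. Therefore, for all $\epsilon\le1$,
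$$
\sum_i\operatorname{vol}Q_{x_i}\le c\epsilon. \tag{B.3}
$$

Given $x$, choose $i$ and $p\in K_x\cap K_{x_i}$. The set $p+Q_x/(2d+2)$ lies in $D$ and is symmetric about $p\in\Gamma_{x_i}$. It therefore lies in $D(x_i,4\epsilon)$. That cap is contained in the dilate of $\Gamma_{x_i}$ by the factor $2$ about a maximizer of $\langle x_i,\cdot\rangle$ on $D$. Taking difference sets gives $Q_x\subseteq(2d+2)Q_{x_i}$.

Write $p=u+q$ with $u\in C$ and $q\in\mathbb B$. Both $\langle x,q\rangle$ and $\langle x_i,q\rangle$ are at least $1-2\epsilon$. Hence $\|x-x_i\|\le4\sqrt\epsilon$.

For each $i$, take a maximal $(6\sqrt\epsilon/L)$-separated set of unit vectors $w_{ij}$ with $Lw_{ij}\in(2d+2)Q_{x_i}$. For fixed $i$, the tubes $[L/2,L]w_{ij}+Z_{x_i}$ are pairwise disjoint and lie in $(2d+3)Q_{x_i}$. Each has volume at least
$$
\frac L2\cdot\frac{\operatorname{vol}Z_{x_i}}{\operatorname{diam}Z_{x_i}}\ge cL\epsilon^{d/2}.
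$$
By (B.3), there are at most $cL^{-1}\epsilon^{1-d/2}$ pairs $(x_i,w_{ij})$. Every point of $\mathcal N_C(\epsilon,L)$ is within $4\sqrt\epsilon$ of one such pair in the first coordinate and within $6\sqrt\epsilon/L$ in the second. Each of these neighborhoods is covered by $cL^{-d}$ balls of radius $\sqrt\epsilon$. ∎

The second lemma transfers this estimate to the parameter space. The dependence of $\theta$ on $(x,w)$ need not be Lipschitz, so we argue by induction on the set where it degenerates.

**Lemma B.2.** Suppose that Assumption 3.9 holds. Let $I$ be a compact semialgebraic set of triples $(\theta,x,w)$ with $\|x\|=\|w\|=1$ and $\theta\in\Theta(x,w)$. Put
$$
E_I(\epsilon,L):=\{\theta:\ (\theta,x,w)\in I\text{ for some }(x,w)\in\mathcal N_C(\epsilon,L)\}.
$$
There are $c,K,\eta>0$, independent of $C$, such that for all $\epsilon,L\in(0,1]$ the $\epsilon$-neighborhood of $E_I(\epsilon,L)$ has volume at most $cL^{-K}\epsilon^\eta$.

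*Proof.* We use induction on $\dim I$. The empty set is trivial. Since $I$ is bounded, it suffices to treat small $\epsilon$.

Consider the finitely many pairs $(W,\pi)$, where $W\in\mathcal W$ and $\pi:\mathbb R^N\to\mathbb R^{N-\dim W+1}$ is a coordinate projection. Put $H_\pi(\theta,x,w)=(\pi\theta,x,w)$. For $\zeta\in I$, let $\kappa(\zeta)$ be the supremum of the $s\in[0,1]$ for which some pair $(W,\pi)$ has the following two properties on $\{\zeta'\in I:\|\zeta'-\zeta\|<s\}$:

- the components $x$ and $w$ of every point lie in $W$;
- $\|H_\pi\zeta_1-H_\pi\zeta_2\|\ge s\|\zeta_1-\zeta_2\|$ for any two points.

The function $\kappa$ is semialgebraic and $1$-Lipschitz. Let $I'$ be its zero set.

We claim that $\dim I'<\dim I$. Otherwise $I'$ contains a nonempty relatively open subset of $I$ that is a $C^1$ manifold. After shrinking it, we may assume that one subspace $W$ satisfies Assumption 3.9 at all its points, and that its projection to $(x,w)$ has constant rank. The kernel of the differential of this projection lies in $\mathbb R^N\times\{0\}$. Its dimension is that of the fibers, so it is at most $N-\dim W+1$. Some $\pi$ is injective on this kernel. Then $H_\pi$ is locally an immersion, and so $\kappa>0$ at a point of $I'$. This contradiction proves the claim.

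Put $\delta=\sqrt\epsilon$, and define $\rho$ by $\rho^{2N+2n}=\epsilon^{1/4}$. We split $I$ into two parts.

*Points with $\kappa>\rho$.* They are covered by $c\rho^{-N-2n}$ open balls of radius $\rho$ centered at such points. Fix one ball and its pair $(W,\pi)$. We have
$$
\mathcal N_C(\epsilon,L)\cap(W\times W)\subseteq\mathcal N_{\Pi_WC}(\epsilon,L).
$$
Apply Lemma B.1 in $W$. The values of $H_\pi$ at the triples of this ball with $(x,w)\in\mathcal N_C(\epsilon,L)$ are covered by
$$
cL^{-n-1}\delta^{-(\dim W-2)}\delta^{-(N-\dim W+1)}=cL^{-n-1}\delta^{1-N}
$$
balls of radius $\delta$. The corresponding parameters are covered by as many sets of diameter at most $2\delta/\rho$. Summing over all the balls, the $\epsilon$-neighborhood of these parameters has volume at most
$$
cL^{-n-1}\delta\rho^{-2N-2n}=cL^{-n-1}\epsilon^{1/4}.
$$

*Points with $\kappa\le\rho$.* If $I'$ is empty, there are none for small $\epsilon$. Otherwise the Łojasiewicz inequality [20, Corollary 2.6.7] gives $\operatorname{dist}(\cdot,I')\le c\kappa^{a}$ on $I$ for some $a>0$. So each such triple $(\theta,x,w)$ is within $\rho':=c\rho^a$ of some $(\theta',x',w')\in I'$.

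Put $\epsilon'=2\epsilon+2\rho'$, which is at most $1$ for small $\epsilon$. Then $C(x,\epsilon)\subseteq C(x',\epsilon')$ and $\sqrt\epsilon+\rho'\le\sqrt{\epsilon'}$. Hence $(x,w)\in\mathcal N_C(\epsilon,L)$ implies $(x',w')\in\mathcal N_C(\epsilon',L)$. The $\epsilon$-neighborhood of these parameters therefore lies in the $\epsilon'$-neighborhood of $E_{I'}(\epsilon',L)$. Since $\epsilon'$ is bounded by a constant times a positive power of $\epsilon$, the induction hypothesis completes the proof. ∎

**Proof of Theorem 3.10.** Let $I$ be the set of all triples $(\theta,x,w)$ with unit $x,w$ and $\theta\in\Theta_0\cap\Theta(x,w)$. It is compact because $B_\theta$ has constant rank. Take $K,\eta$ from Lemma B.2 and put
$$
\alpha=\max\{2,(K+1)/\eta\},\qquad L_j=2^{-j},\qquad\epsilon_j=L_j^\alpha .
$$
We show that, for almost every $\theta\in\Theta_0$, every loss and every solution $\bar v$,
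$$
\|v-\bar v\|^\alpha\le c\,\big(F(v)-F(\bar v)\big)\quad\text{for }v\text{ near }\bar v. \tag{B.4}
$$

In proving (B.4) we may multiply $F$ by a constant, so that the unit ball $C$ of $P$ lies in $\mathbb B$. Lemma B.2 bounds the volume of $E_I(\epsilon_j,L_j)$ by $c2^{-j}$. By the Borel–Cantelli lemma, almost every $\theta\in\Theta_0$ lies in only finitely many of these sets. Fix such a $\theta$, which does not depend on the loss, and write $B=B_\theta$.

Let $\bar x=B^\top r\in\partial P(\bar v)$ be the multiplier, and put $\Delta=F(v)-F(\bar v)$. For $v$ near $\bar v$ we have $\Delta\le1$ and
$$
\Delta\ge c\|B(v-\bar v)\|^2+\big(P(v)-\langle\bar x,v\rangle\big),
$$
where both terms are nonnegative. Since $P(\bar v)=\langle\bar x,\bar v\rangle$, it follows that
$$
\|B(v-\bar v)\|+|P(v)-P(\bar v)|\le c\sqrt\Delta .
$$
If $\bar v=0$, this proves (B.4).

Otherwise put $x=\bar x/\|\bar x\|$, $u=v/P(v)$ and $\bar u=\bar v/P(\bar v)$. Then $u,\bar u\in C(x,c\Delta)$ and $\|B(u-\bar u)\|\le c\sqrt\Delta$. Write $\Pi_{\ker B}(u-\bar u)=\ell w$, with $\ell\ge0$ and $w$ a unit vector in $\ker B$. Then $\|u-\bar u-\ell w\|\le c\sqrt\Delta$.

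If $\ell>0$, choose $j$ with $L_j\le\ell<2L_j$. This index is large when $v$ is near $\bar v$. The points $\bar u$ and $\bar u+(L_j/\ell)(u-\bar u)$ show that $(x,w)\in\mathcal N_C(c\Delta,L_j)$. Since $\theta\notin E_I(\epsilon_j,L_j)$, we must have $c\Delta>\epsilon_j$. Thus $\ell^\alpha\le c\Delta$ in all cases. Now (B.4) follows from $\|v-\bar v\|\le c(\ell+\sqrt\Delta)$.

Inequality (B.4) and convexity give uniqueness. Finally, let $v$ be near $\bar v$ and put $v^+=v+R(v)$. The vector $\nabla f_1(v^+)-\nabla f_1(v)-R(v)$ belongs to $\partial F(v^+)$ and has norm at most $c\|R(v)\|$. The subgradient inequality and (B.4) give $\|v^+-\bar v\|^{\alpha-1}\le c\|R(v)\|$. So the error bound holds with $\gamma=1/(\alpha-1)$. ∎

## Appendix C Proofs in Section 4

**Proof of Proposition 4.1.** (i) Reverse the order of the columns, so that $(B_\theta)_{ij}=\theta_{i+j}$ with $N=m+n-1$. Let $\mathcal F_k$ be the space of real binary forms of degree $k$. Regard $r\in\mathcal F_{m-1}$ and $w\in\mathcal F_{n-1}$ as forms, and $\theta$ as a linear functional on $\mathcal F_{m+n-2}$. Then $\langle r,B_\theta w\rangle=\theta(rw)$. So $\mathcal T_\theta(r,w)$ is the coefficient vector of the product $rw$, and $\mathcal T_\theta$ is nonsingular.

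Fix unit vectors $x,w$. Let $r\ne0$, and let $g$ be the degree of $\gcd(r,w)$. The equations $B_\theta^\top r=x$ and $B_\theta w=0$ prescribe $\theta$ on $r\mathcal F_{n-1}+w\mathcal F_{m-1}$. The two summands meet in $\operatorname{lcm}(r,w)\mathcal F_g$, so their sum has dimension $N-g$. Hence, for this $r$, the admissible $\theta$ form a set of dimension at most $g$.

Up to scalars, $w$ has finitely many divisors. So the forms $r$ with a given $g$ form a set of dimension at most $m-g$. Therefore $\dim\Theta(x,w)\le m=N-n+1$, and Assumption 3.9 holds with $\mathcal W=\{\mathbb R^n\}$.

(ii) Let $r\ne0$, $B_\theta w=0$ and $\mathcal T_\theta(r,w)=0$, and pad $r$ with zeros to length $n$. All cyclic correlations of $r$ and $w$ vanish, so their discrete Fourier transforms have disjoint supports. The transform of $r$ has at most $m-1$ zeros. Hence the image of $w$ under the circulant involves at most $m-1$ frequencies. It also vanishes at $m$ consecutive positions, so it is zero by the Vandermonde determinant. The circulant is invertible, and so $w=0$. ∎

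**Proof of Proposition 4.2.** Let $\circ$ denote the entrywise product. Here $\mathcal T_\theta(r,w)=(B_0^\top r)\circ w$. So $\mathcal T_\theta$ is singular exactly when there are nonzero vectors $x_0\in\operatorname{rge}B_0^\top$ and $w_0\in\ker B_0$ with disjoint supports.

Under (i), such an $x_0$ has at most $m-1$ zero entries, while $w_0$ has at least $m+1$ nonzero entries. So no such pair exists, over $\mathbb R$ or over $\mathbb C$. If some $m$ columns are dependent, left and right null vectors of that submatrix produce such a pair. Thus (i)⇔(ii). Also (iii)⇒(ii), by Theorem 3.6. By Theorem 3.10, it remains to derive the incidence condition from (i).

Let $\mathcal W$ consist of the coordinate subspaces. Consider the map $([x_0],[w_0])\mapsto[x_0\circ w_0]$ on the product of the complex projective spaces of $\operatorname{rge}B_0^\top$ and $\ker B_0$. By the preceding paragraph, it is a linear projection of the Segre variety from a center disjoint from that variety. Such a projection has finite fibers [23, Chapter I, §5.3].

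Fix $x,w$, and let $S$ be the union of their supports. For $\theta\in\Theta(x,w)$, put $x_0=(x_i/\theta_i)_i$ and $w_0=\theta\circ w$. Then $x_0\circ w_0=x\circ w\neq0$. So $(x_0,w_0)$ lies on one of finitely many curves of the form $t\mapsto(t\hat x,\hat w/t)$. The pair $(x_0,w_0)$ determines $\theta_i$ for all $i\in S$. Hence $\dim\Theta(x,w)\le1+n-|S|$, which is the required bound for $W=\mathbb R^S$. ∎

**Proof of Proposition 4.3.** Suppose that an identity $v=\mathcal L(x)v$ holds on $\operatorname{gph}\partial P$, where $\mathcal L(x)$ is a linear map depending polynomially on $x$. For two points of the graph,
$$
v'-v=\mathcal L(x')(v'-v)+(\mathcal L(x')-\mathcal L(x))v .
$$
Hence every flat direction at $(v,x)$ satisfies $w=\mathcal L(x)w$. By Theorem 3.2 and Lemma 2.4, it suffices to find such an identity for which $x=B_\theta^\top r$ and $\mathcal T_\theta(r,w)=0$ imply $\mathcal L(x)w=0$.

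(i) If $V=U\Sigma Q^\top$ is a compact singular value decomposition, every $X\in\partial\|V\|_*$ has the form $UQ^\top+Z$ with $U^\top Z=0$ and $ZQ=0$. Hence $V=VX^\top X$. Here $X=\sum_ir_i\theta_ia_i^\top$, and $\mathcal T_\theta(r,W)=0$ means that $r_iWa_i=0$ for all $i$. So $WX^\top=0$.

(ii) Complementarity gives $V=VX$, so we may take $\mathcal L(X)V=(VX+XV)/2$. Here $X=\sum_ir_i\theta_i\theta_i^\top$, and $\mathcal T_\theta(r,W)=0$ means that $r_iW\theta_i=0$ for all $i$. So $WX=XW=0$.

(iii) On the graph, $v_J=\langle v_J,x_J\rangle x_J$ for every group. Here $x_J=\theta_JB_J^\top r$, and $\mathcal T_\theta(r,w)=0$ means that $\langle x_J,w_J\rangle=0$ for all $J$. ∎
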